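# Exact Consensus in Bounded Time Against Mobile Malicious Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a network can agree exactly on a real value, within a bounded number of rounds, while adversaries move among its agents and overwrite their memories. Protocols are synchronous and deterministic, agents know the graph and the round number, and an attacked agent must send the same message to all neighbors. No agent is assumed to escape attack. For Buhrman's mobility model, we give a necessary and sufficient condition on arbitrary directed graphs. Its central requirement is a *succession* of agents, each of whose broadcasts cannot be confined while the adversary is tied down at its predecessors. On undirected graphs with at most $f$ adversaries, connectivity $2f+1$ suffices in Buhrman's model and $4f+1$ in Bonnet's, and neither bound can be lowered. In Garay's model on undirected graphs, connectivity $2f+1$ and minimum degree $3f$ are together necessary and sufficient. These protocols may use exponentially long messages. We also give a protocol of polynomial cost for undirected $n$-agent networks whose connectivity exceeds a constant multiple of $f\log n$.

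## 1 Introduction

A networked control system that runs for a long time may have every one of its devices compromised at some point. Devices are attacked, reset, and attacked again, so one can only hope that few of them are faulty at once. Mobile adversary models describe this situation [18]. The standard ones are due to Buhrman et al. [5], Garay [11], and Bonnet et al. [3]. They differ in when the adversary moves and in whether a recovering agent knows that it was attacked.

Wang, Ishii, Bonnet, and Défago [22] adapted these models, under the names M1, M2, and M3, to *malicious* agents. Such agents broadcast one message to all their neighbors, as in a wireless network. They showed that mean subsequence reduced (MSR) algorithms reach consensus asymptotically if every agent hears sufficiently more than half of the network. For M2, they also gave a sufficient condition based on graph robustness [16].

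There is a good reason to aim only for asymptotic consensus against mobile faults. If one faulty agent may send different messages to different receivers, and the fault may visit every agent, then deterministic exact agreement is impossible even on a complete graph [11, Proposition 1]; see also [21]. Earlier work therefore assumes that some agent stays uncorrupted for long enough [3], [11], [20], demands agreement only from agents that are never faulty [8], or settles for approximate agreement [4].

Broadcasting changes this. On a complete graph, all agents hear the same vector of values and can agree in one round. On any other graph, some broadcast reaches only part of the network and must be relayed by agents whose memories are under attack. We ask which graphs still permit exact agreement.

We make three contributions.

1. For M1, we answer the question on all directed graphs and for any fixed family of sets that can be attacked in a round (Theorem 3.1).
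2. On undirected graphs with at most $f$ adversaries, we answer it for M2 and find the smallest connectivity that guarantees exact consensus under M1 and M3 (Theorems 3.2, 4.1, and 5.1, and Section 7). These bounds do not depend on the network size.
3. We obtain polynomial communication and computation at the price of a logarithmic factor in connectivity (Theorem 6.1).

The closest exact results concern static malicious agents. Khan, Naqvi, and Vaidya [14] proved that minimum degree $2f$ and connectivity $\lfloor 3f/2\rfloor+1$ are necessary and sufficient on undirected graphs. Khan, Tseng, and Vaidya [15] treated directed graphs. Mobility creates a further obstruction: a cycle on at least four agents tolerates one static malicious agent but not one mobile malicious agent. For mobile agents that can equivocate, Dowden [8] gave degree and connectivity conditions under the weaker agreement requirement mentioned above.

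Our main idea is as follows. Suppose that everyone can eventually determine what a certain agent broadcast. We first make the agents' values extremely close, and then let this agent announce its value for a fixed number of rounds. Most possible values are far from all these announcements. In the executions with such values, the announcer must have been attacked in every one of those rounds. The adversary then has less capacity elsewhere, which can expose the broadcasts of a second agent, and so on. Exact consensus follows if this process exhausts the adversary. If the process stops earlier, no protocol exists.

The announcers resemble the kings of [1], [20], but none of them ever needs to be honest. We also use several established tools: full-information exchange [19], repeated halving of disagreement [7], indistinguishability arguments [9], [21], decisions based on connected classes of executions [6], [17], and general adversary structures [13]. Our containment game is related to the search for an invisible intruder [2], [12].

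Unlike MSR algorithms, our protocols use knowledge of the graph. Those that attain the optimal conditions establish solvability and are not efficient.

Section 2 formulates the problem. Sections 3 to 5 treat the three models, and Section 6 gives the protocol of polynomial cost. Section 7 contains examples, and Section 8 lists what remains open.

## 2 Problem Formulation

### 2.1 General Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ agents. Write $\mathcal N_i$ for the incoming neighbors of agent $i$, and let $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. For $D\subseteq\mathcal V$, put

$$
\operatorname{In}(D)=\bigcup_{i\in D}\mathcal N_i^+,\qquad
\operatorname{Out}(D)=\{i:\mathcal N_i^+\cap D\ne\emptyset\}.
$$

For an undirected graph these sets coincide. In that case, $\delta$ denotes the minimum degree and $\kappa$ the vertex connectivity, with $\kappa=n-1$ for a complete graph. If $D\neq\emptyset$ and $\operatorname{Out}(D)\ne\mathcal V$, then $\operatorname{Out}(D)\setminus D$ is a vertex cut. Hence

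$$
|\operatorname{Out}(D)|\ge\min\{n,|D|+\kappa\}\qquad(D\ne\emptyset).\tag{1}
$$

### 2.2 Models for Mobile Malicious Behaviors

Agent $i$ has a memory state $s_i(k)$, which includes its real value $x_i(k)$. Its initial state is its input $x_i(0)$. In round $k\geq0$, it broadcasts a message, collects its neighbors' messages, and computes $s_i(k+1)$. It knows which neighbor sent each message.

The rules are deterministic and may depend on $i$, $k$, the graph, and the fault bound. The adversary knows everything. It may overwrite an entire state, but not the program or the round number.

In each round, the adversary attacks a set $\mathcal A(k)\in\mathcal F$. The family $\mathcal F$ is nonempty, closed under taking subsets, and does not contain $\mathcal V$. The *$f$-total model* is $\mathcal F=\{A:|A|\le f\}$ with $f\ge1$. Other choices describe bounds per neighborhood or agents that cannot be attacked.

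We use the models of [22], extended from scalar values to general states.

- **M1 (Buhrman's model).** Before the send step of round $k$, the adversary replaces the states of the agents in $\mathcal A(k)$. Let $y(k)$ be the resulting state vector. Every agent $i$ then sends and updates from $y_i(k)$. As in [22], an attacked agent therefore continues from the state on which its broadcast was based.
- **M2 (Garay's model).** Each agent in $\mathcal A(k)$ broadcasts an arbitrary message and ends round $k$ with an arbitrary state. The agents in $\mathcal A(k-1)\setminus\mathcal A(k)$ are *cured*, where $\mathcal A(-1)=\emptyset$. They follow the protocol and know that they are cured.
- **M3 (Bonnet's model).** This is the same as M2, except that cured agents do not know their status.

### 2.3 Exact Resilient Consensus

For $k\ge1$, let $\mathcal R(k)$ be the set of agents whose state $s_i(k)$ was computed by the protocol. Thus $\mathcal R(k)=\mathcal V$ under M1, and $\mathcal R(k)=\mathcal V\setminus\mathcal A(k-1)$ under M2 and M3. Let $\mathcal S$ be the smallest interval containing the inputs of the agents outside $\mathcal A(0)$.

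**Definition 2.1.** A protocol reaches *exact resilient consensus* if there is a time $T$ such that every execution has the following properties.

1. *Safety:* $x_i(k)\in\mathcal S$ for all $k\ge1$ and $i\in\mathcal R(k)$.
2. *Agreement:* there is a *decision* $x^*$ such that $x_i(k)=x^*$ for all $k\ge T$ and $i\in\mathcal R(k)$.

We may assume $T\ge2$. Our impossibility proofs use only binary inputs and the values at time $T$.

## 3 Protocol 1 for the M1 Model

### 3.1 Graph Conditions

The first notion describes how the adversary can keep two groups of agents in opposite beliefs. The groups may change over time.

**Definition 3.1 (Split).** A *split of length $t$* is a sequence $(P_k,Q_k)$, $0\le k\le t$, of pairs of disjoint nonempty sets with the following property. For each $k<t$, there are $A^0,A,A^1\in\mathcal F$ such that

$$
\begin{aligned}
\operatorname{In}(P_{k+1})&\subseteq P_k\cup A^0\cup A,\\
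\operatorname{In}(Q_{k+1})&\subseteq Q_k\cup A\cup A^1,\\
\operatorname{In}(P_{k+1})\cap\operatorname{In}(Q_{k+1})&\subseteq A^0\cup A^1.
\end{aligned}\tag{2}
$$

The second notion describes whether the adversary can confine a broadcast while it must also attack a set $W$ in every round.

**Definition 3.2 (Public agent).** Let $W\in\mathcal F$ and $u\notin W$. Given sets $A_t,A'_t\in\mathcal F$, $t\ge1$, all containing $W$, define

$$
D_0=\{u\},\qquad D_t=\operatorname{Out}(D_{t-1})\setminus(A_t\cup A'_t).\tag{3}
$$

Agent $u$ is *$W$-containable* if some choice gives $\operatorname{Out}(D_t)\ne\mathcal V$ for all $t\ge0$. Otherwise it is *$W$-public*.

We consider three conditions.

- **C1.** No set $\mathcal N_i^+$ is contained in the union of two members of $\mathcal F$.
- **C2.** For some $\sigma\ge1$, there is no split of length $\sigma$.
- **C3.** There is a *succession*. This is a list of distinct agents $u_1,\dots,u_m$ such that, with $W_j=\{u_1,\dots,u_j\}$, we have $W_{m-1}\in\mathcal F$, $W_m\notin\mathcal F$, and each $u_j$ is $W_{j-1}$-public.

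In the $f$-total model, a succession has $f+1$ members.

All three conditions can be checked by finite computations. A split in which a pair repeats can be continued periodically, so C2 need only be tested for $\sigma=3^n$. Likewise, if $u$ is $W$-public, then every choice in (3) gives $\operatorname{Out}(D_t)=\mathcal V$ for some $t<2^n$. Given a succession, let $\tau$ be any bound such that this happens for some $t<\tau$, for every $(u_j,W_{j-1})$ and every choice.

### 3.2 Description of the Protocol

Assume C1–C3. For real numbers $z_j$, $j\in\mathcal N_i^+$, define

$$
\mu_i(z)=\max_{A\in\mathcal F}\ \min_{j\in\mathcal N_i^+\setminus A}z_j .
$$

In the $f$-total model, this is the $(f+1)$-st smallest entry. In general it is one of the entries, and

$$
z_j\in[a,b]\text{ for all }j\text{ outside some }A^*\in\mathcal F
\quad\Longrightarrow\quad\mu_i(z)\in[a,b].\tag{4}
$$

The lower bound follows by taking $A=A^*$. The upper bound holds because, by C1, each $\mathcal N_i^+\setminus A$ contains an agent outside $A^*$.

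**Exchange.** Each agent starts with an input from a set $\Sigma$. In round $k$, agent $i$ acts as follows.

1. *(Send)* It broadcasts its whole state.
2. *(Collect)* It receives $y_j(k)$ for $j\in\mathcal N_i$.
3. *(Update)* It sets $s_i(k+1)=(y_j(k))_{j\in\mathcal N_i^+}$.

The states lie in $\Sigma_i(0)=\Sigma$ and $\Sigma_i(k+1)=\prod_{j\in\mathcal N_i^+}\Sigma_j(k)$. A missing or malformed state is read as a fixed default, both by its holder and by the neighbors. When $\Sigma$ is finite, there are finitely many executions of each length.

A *grading* consists of $\sigma$ rounds of Exchange on binary inputs. An agent's grade is 0 if its final state occurs in some execution with all inputs 0. Otherwise, its grade is 2 if that state occurs in some execution with all inputs 1. In the remaining case its grade is 1.

Set

$$
K=m\tau,\qquad p=\lceil m\log_2(3K+3)\rceil,\qquad T=p\sigma+K.
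$$

A $K$-round execution of Exchange with $\Sigma=\{0,\dots,2^p\}$ is *narrow* if its inputs differ by at most one. Two narrow executions are *linked* if some agent has the same final state in both. A *chain* is a sequence of narrow executions in which consecutive members are linked.

**Protocol 1.** For all real thresholds $c$ in parallel, agent $i$ performs the following steps.

1. *(Initialize)* Set $z_i=1$ if $x_i(0)\ge c$, and $z_i=0$ otherwise.
2. *(Refine)* For $r=0,\dots,p-1$, run $2^r$ gradings in parallel. The input to grading $l\in\{1,\dots,2^r\}$ is 1 exactly when $z_i\ge l$. Replace $z_i$ by the sum of the grades.
3. *(Exchange)* Run Exchange for $K$ rounds with input $z_i$.
4. *(Decide)* Set $b_i(c)=1$ if the final state occurs in a narrow execution that is joined by a chain to one with all inputs $2^p$. Otherwise set $b_i(c)=0$.

The agent sets $x_i(T)=\sup\{c:b_i(c)=1\}$. It also broadcasts its value in every round. At all times other than $T$, it obtains its new value by applying $\mu_i$ to the values broadcast in $\mathcal N_i^+$.

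As a function of $c$, each state is a step function with finitely many steps, and anything else is treated as malformed. Every message therefore consists of finitely many real numbers and symbols.

### 3.3 Protocol 1 for the M1 Model: Directed Graphs

The following is our main result.

**Theorem 3.1.** *Let $\mathcal G$ be a directed graph, and let the malicious agents follow M1 with attack family $\mathcal F$. A protocol for exact resilient consensus exists if and only if C1, C2, and C3 hold. In that case, Protocol 1 reaches it.*

We prepare the proof with three lemmas. The first restates C3 and shows that a succession can be found greedily.

**Lemma 3.1.** *Condition C3 fails if and only if there is a set $W\in\mathcal F$ such that every agent outside $W$ is $W$-containable.*

*Proof.* Start from $W=\emptyset$ and repeatedly add a $W$-public agent. If C3 fails, the set never leaves $\mathcal F$, so the process ends at a set of the stated kind.

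Conversely, suppose that such a set $W$ and a succession both exist. Since $W_m\notin\mathcal F$, there is a first member $u_j$ outside $W$. Then $W_{j-1}\subseteq W$, so the $W$-containable agent $u_j$ is also $W_{j-1}$-containable. This is a contradiction. ∎

In an execution of Exchange, call agent $j$ *altered* in round $k$ if $y_j(k)\ne s_j(k)$. The set $B(k)$ of altered agents belongs to $\mathcal F$.

Given a second execution, marked by primes, let $D(k)=\{j:y_j(k)\ne y'_j(k)\}$. Agent $i$ *distinguishes* the executions at time $k$ if $s_i(k)\ne s'_i(k)$. The update rule gives two facts.

- **(E1)** The agents that distinguish them at time $k+1$ are exactly those in $\operatorname{Out}(D(k))$. An agent that distinguishes them at time $k$ belongs to $D(k)\cup B(k)\cup B'(k)$.
- **(E2)** Under C1, if all agents distinguish them at some time, then all agents do so at every later time.

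For (E2), note that every $\mathcal N_i^+$ has a member outside $B(k)\cup B'(k)$, and apply (E1).

**Lemma 3.2.** *Assume C1 and C2. After Step 2, the integers $z_i$ lie in $\{0,\dots,2^p\}$ and differ by at most one. If all initial bits equal $b$, then all $z_i$ equal $2^pb$.*

*Proof.* First consider one grading. By (E2), every agent distinguishes an execution with all inputs 0 from one with all inputs 1, at all times. Unanimous input $b$ therefore gives grade $2b$ everywhere.

Suppose that an execution $E$ produces both grades 0 and 2. Let $E^0$ and $E^1$ be unanimous executions that witness these grades. Define

$$
P_k=\{i:s_i(k)=s_i^0(k)\},\qquad Q_k=\{i:s_i(k)=s_i^1(k)\}.
$$

These sets are disjoint. They are nonempty at time $\sigma$, and hence at all earlier times by (E2).

Let $A^0,A,A^1$ be the altered sets in round $k$ of $E^0,E,E^1$. If $j\in\operatorname{In}(P_{k+1})$, then $y_j(k)=y_j^0(k)$, so $j\in P_k\cup A^0\cup A$. This is the first inclusion in (2), and the second is symmetric. If $j$ lies in both $\operatorname{In}(P_{k+1})$ and $\operatorname{In}(Q_{k+1})$, then $y_j^0(k)=y_j^1(k)$ although $s_j^0(k)\ne s_j^1(k)$. Thus $j\in A^0\cup A^1$. We have obtained a split of length $\sigma$, contrary to C2. Grades therefore differ by at most one.

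Now suppose that before iteration $r$ all $z_i$ lie in $\{a,a+1\}\subseteq\{0,\dots,2^r\}$. Every grading except number $a+1$ is unanimous. The new value is $2a+g_i$, where $g_i$ is the grade from number $a+1$. Both assertions follow by induction. ∎

The next lemma turns this near agreement into exact agreement.

**Lemma 3.3.** *Assume C1 and C3. No chain joins an execution with all inputs $0$ to one with all inputs $2^p$.*

*Proof.* Assign an integer $\operatorname{val}(s)$ to every possible state. For $s\in\Sigma_i(0)$, let $\operatorname{val}(s)=s$. For $s=(s_j)_{j\in\mathcal N_i^+}\in\Sigma_i(k+1)$, let

$$
\operatorname{val}(s)=\mu_i\big((\operatorname{val}(s_j))_{j\in\mathcal N_i^+}\big).
$$

Let $I(E)$ be the set of inputs of a narrow execution $E$. It consists of one integer or two consecutive integers. Induction using (4) gives

$$
\operatorname{val}(s_i(k))\in I(E)\qquad(i\in\mathcal V,\ 0\le k\le K).\tag{5}
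$$

In particular, linked executions have intersecting input sets. The union of the input sets along a chain is therefore an interval of integers. We say that the chain *covers* each subset of this union.

Suppose that a chain $\mathcal C_0$ as in the statement exists. For $j=0,\dots,m$, we construct a chain $\mathcal C_j$ with two properties:

- **(i)** It covers an interval $J_j$ of $(3K+3)^{m-j}$ integers.
- **(ii)** In each of its executions, every agent of $W_j$ is altered in every round $k\le(m-j)\tau$.

For $j=0$, property (i) follows from the choice of $p$, and (ii) is vacuous. Suppose that $\mathcal C_{j-1}$ is given.

*The broadcasts of $u_j$ are constant along the chain.* Fix $k\le(m-j)\tau$. Suppose that $y_{u_j}(k)$ differs between two consecutive executions of $\mathcal C_{j-1}$. In (3), take $u=u_j$ and

$$
A_t=B(k+t),\qquad A'_t=B'(k+t)\qquad(1\le t<\tau).
$$

These sets contain $W_{j-1}$ by (ii), because $k+t<(m-j+1)\tau\le K$. By (E1), we have $D_t\subseteq D(k+t)$. Since $u_j$ is $W_{j-1}$-public, all agents distinguish the two executions at some time no later than $k+\tau\le K$. By (E2), they do so at time $K$. This contradicts the link.

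The announced values

$$
\operatorname{val}(y_{u_j}(k)),\qquad 0\le k\le(m-j)\tau,
$$

are thus the same throughout $\mathcal C_{j-1}$. They form a set $Z$ of at most $K$ integers.

*A long part of the chain avoids $Z$.* Divide $J_{j-1}$ into $K+1$ blocks, each consisting of $3(3K+3)^{m-j}$ consecutive integers. Some block misses $Z$. Let $J_j$ be its middle third, and let $\mathcal C_j$ be a shortest contiguous part of $\mathcal C_{j-1}$ that covers $J_j$.

Every execution $E$ in $\mathcal C_j$ has $I(E)\cap J_j\ne\emptyset$. Indeed, suppose that $I(E)$ lies below $J_j$. Take the part of $\mathcal C_j$ between $E$ and an execution whose input set contains $\max J_j$, and remove $E$. The input set of the execution next to $E$ meets $I(E)$, so it still contains an integer below $J_j$. The remaining shorter chain thus covers $J_j$, which is impossible. The case in which $I(E)$ lies above $J_j$ is symmetric.

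Consequently, each $I(E)$ in $\mathcal C_j$ lies in the chosen block and misses $Z$. By (5), agent $u_j$ is altered in $E$ in every round $k\le(m-j)\tau$. Together with (ii) for $\mathcal C_{j-1}$, this completes the construction.

The chain $\mathcal C_m$ is nonempty, and each of its executions has $W_m\subseteq B(0)\in\mathcal F$. This contradicts $W_m\notin\mathcal F$. ∎

*Proof of Theorem 3.1.*

**Sufficiency.** Fix $c$. By Lemma 3.2, the execution $E$ in Step 3 is narrow. If one agent sets $b_i(c)=1$, then $E$ itself is joined by a chain to an execution with all inputs $2^p$. Every agent then sets $b_i(c)=1$. All agents therefore compute the same function $b(c)$.

If all initial bits are 1, then $b(c)=1$ by Lemma 3.2. If they are all 0, then $b(c)=0$ by Lemmas 3.2 and 3.3. It is enough for the bits outside $\mathcal A(0)$ to be unanimous, since the adversary can produce the same vector $y(0)$ whatever the bits in $\mathcal A(0)$ are.

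Hence $b(c)=1$ for $c\le\min\mathcal S$, and $b(c)=0$ for $c>\max\mathcal S$. The common value $x_i(T)$ lies in $\mathcal S$. Property (4) gives safety at all other times and preserves agreement after time $T$.

**Necessity.** Consider any protocol that satisfies Definition 2.1. Given two executions and $A,A'\in\mathcal F$, the adversary can *equalize* $A\cup A'$ in a round. It gives the agents of $A$ in the first execution their states from the second. It gives the agents of $A'\setminus A$ in the second execution their states from the first.

*Condition C1.* Suppose that $\mathcal N_i^+\subseteq A\cup A'$. Take the fault-free executions with all inputs 0 and all inputs 1, and equalize $A\cup A'$ in round $T-1$. Agent $i$ has the same state at time $T$ in both, which violates safety.

*Condition C2.* Suppose that a split of length $T$ exists. Let $E^0$ and $E^1$ have all inputs 0 and all inputs 1, respectively. Let $E$ have input 0 on $P_0$ and input 1 elsewhere. We arrange that, at time $k$, the states in $E$ agree with those in $E^0$ on $P_k$ and with those in $E^1$ on $Q_k$.

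In round $k$, attack the sets $A^0,A,A^1$ from (2) in $E^0,E,E^1$. We need $y_j=y_j^0$ for $j\in\operatorname{In}(P_{k+1})$ and $y_j=y_j^1$ for $j\in\operatorname{In}(Q_{k+1})$. Each such agent must thus have the same state in a group of two or three executions.

By (2), its state already agrees in those members of the group in which it is not attacked. The first inclusion handles the pair $E^0,E$, the second handles $E,E^1$, and the third excludes the pair $E^0,E^1$. Copy this state to the other members of the group. If the agent is attacked in all of them, choose any common state.

At time $T$ in $E$, the agents of $P_T$ hold 0 and those of $Q_T$ hold 1. This violates agreement.

*Condition C3.* Suppose that C3 fails, and take $W$ from Lemma 3.1. Call an execution a *$W$-execution* if, in every round, the agents of $W$ are attacked and given their states from the fault-free execution with all inputs 0. We prove by backward induction on $k<T$ that the decision of a $W$-execution is a function $\phi_k$ of $y(k)$. This is clear for $k=T-1$.

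Suppose that $\phi_k$ exists. We first show that

$$
\phi_k(y)=\phi_k(y')\quad\text{if }y,y'\text{ occur in }W\text{-executions and differ at one agent only.}\tag{6}
$$

That agent $u$ is outside $W$, so there are sets $A_t,A'_t$ that contain it in the sense of Definition 3.2. Continue the two executions by equalizing $A_t\cup A'_t$ in round $k+t$, with the prescribed states on $W$. Then $y(k+t)$ and $y'(k+t)$ differ only on $D_t$. An agent outside $\operatorname{Out}(D_{T-1-k})$ has the same state at time $T$ in both executions. This proves (6).

Now let $k\ge1$. In a $W$-execution, undo the round-$k$ overwrites outside $W$, one at a time. Every intermediate vector occurs in a $W$-execution, so (6) shows that the decision is unchanged. The last vector is $s(k)$ with the prescribed states on $W$, and it depends only on $y(k-1)$. Hence $\phi_{k-1}$ exists.

Finally, every binary vector that vanishes on $W$ occurs as $y(0)$. By (6), all these vectors give the same decision. But one of them arises from all inputs 0 and another from all inputs 1. This violates safety. ∎

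### 3.4 Protocol 1 for the M1 Model: Undirected Graphs

On undirected graphs, C1 and C2 reduce to the static conditions of [14]. The succession is therefore exactly the additional requirement caused by mobility.

**Theorem 3.2.** *Let $\mathcal G$ be undirected, and let the malicious agents follow the $f$-total and M1 model. Exact resilient consensus is possible if and only if*

$$
\delta\ge2f,\qquad\kappa\ge\lfloor3f/2\rfloor+1,\qquad\text{and C3 holds.}
$$

*In that case, $O(fn\log n)$ rounds suffice. All three conditions hold when $\kappa\ge2f+1$.*

*Proof.* Condition C1 says that $\delta\ge2f$. Assume this from now on.

If $\kappa\le\lfloor3f/2\rfloor$, the graph is not complete. Take a minimum cut $C$, with sides $P$ and $Q$. Divide $C$ into three parts of sizes at most $\lfloor f/2\rfloor$, $\lfloor f/2\rfloor$, and $\lceil f/2\rceil$. Let $A^0,A,A^1$ be the three unions of two parts. Each has size at most $f$, and any two cover $C$. The constant sequence $(P,Q)$ is then a split of every length.

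Conversely, suppose that $2\kappa>3f$, and consider one step of a split. Neither $\operatorname{In}(P_{k+1})$ nor $\operatorname{In}(Q_{k+1})$ equals $\mathcal V$, since otherwise the third inclusion in (2) would contradict C1.

An agent in one of these two sets lies in at least one of $P_k,Q_k,A^0,A,A^1$. An agent in both lies in at least two of them. This follows from the third inclusion if the agent is in $A$, and from the first two otherwise. Counting and applying (1) gives

$$
|P_{k+1}|+|Q_{k+1}|+2\kappa\le|P_k|+|Q_k|+3f.
$$

The total size strictly decreases, so C2 holds with $\sigma=n$. Theorem 3.1 now gives the characterization.

We may also take $\tau=n$. Let $u$ be $W$-public, and suppose that $\operatorname{Out}(D_t)\ne\mathcal V$ for all $t<n$ in (3). For each such $t$, the set $\operatorname{Out}(D_t)\setminus(W\cup D_t)$ has more than $2(f-|W|)$ members. Otherwise the adversary could block this set and $W$ from then on, and so contain $u$. Hence $|D_{t+1}|>|D_t|$ for all $t<n$, which is impossible. With $m=f+1$ and $\sigma=\tau=n$, we get $T=O(fn\log n)$.

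Finally, let $\kappa\ge2f+1$. By (1), the size of $D_t$ strictly increases as long as $\operatorname{Out}(D_t)\ne\mathcal V$. Every agent outside $W$ is therefore $W$-public, and any $f+1$ agents form a succession. ∎

## 4 Protocol 2 for the M2 Model

Under M2, a round can contain $f$ false messages and $f$ missing ones. Nevertheless, the required connectivity is only $2f+1$. Silencing an agent in two executions requires having occupied it in both, and this reduces the adversary's reach in the preceding round.

**Protocol 2.** Let $T=n+f$. The agents run Exchange with $\Sigma=\mathbb R$ for $T$ rounds, modified as follows.

1. *(Send)* A cured agent broadcasts a special symbol $\bot$. Every other agent broadcasts its state.
2. *(Collect)* Agent $i$ records the messages $y_j(k)$, $j\in\mathcal N_i^+$. Entries equal to $\bot$ are allowed.
3. *(Update)* This list becomes its new state.

At time $T$, the agent chooses an execution consistent with its state. It sets $x_i(T)$ to the $(f+1)$-st smallest real entry of that execution's vector $y(0)$. In every round, the agents that are not cured also broadcast their values. At times other than $T$, agent $i$ adopts the $(f+1)$-st smallest value broadcast in $\mathcal N_i^+$.

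**Theorem 4.1.** *Let $\mathcal G$ be undirected, and let the malicious agents follow the $f$-total and M2 model. Exact resilient consensus is possible if and only if $\delta\ge3f$ and $\kappa\ge2f+1$. In that case, Protocol 2 reaches it in $n+f$ rounds.*

*Proof.* **Sufficiency.** Consider two executions with $y(0)\ne y'(0)$. Define $D(k)$ as before, and let $a_k=|\mathcal A(k)\cap\mathcal A'(k)|$. Put

$$
H_k=\mathcal A(k+1)\cup\mathcal A'(k+1)\cup\big(\mathcal A(k)\cap\mathcal A'(k)\big).
$$

Take $j\in\operatorname{Out}(D(k))\setminus H_k$. In at least one of the executions, its message in round $k+1$ is its list from round $k$. In the other, it is a different list or $\bot$. Hence

$$
D(k+1)\supseteq\operatorname{Out}(D(k))\setminus H_k,\qquad
|H_k|\le2f-a_{k+1}+a_k\le3f.\tag{7}
$$

Every $\mathcal N_i^+$ has at least $3f+1$ members. By (7), the set $D(k)$ is never empty, and the equality $\operatorname{Out}(D(k))=\mathcal V$ persists once it holds. Until then, (1) and (7) give

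$$
|D(k+1)|-a_{k+1}\ge|D(k)|-a_k+1.
$$

The quantity $|D(k)|-a_k$ starts at or above $1-f$ and never exceeds $n$. Therefore $\operatorname{Out}(D(T-1))=\mathcal V$.

It follows that the state of every agent in $\mathcal R(T)$ determines $y(0)$, so these agents choose the same value. Each selection of a value is made from at most $f$ false entries and at least $f+1$ correct ones. The result lies in the range of the correct entries. This proves safety and lasting agreement.

**Necessity.** Suppose that $|\mathcal N_i^+|\le3f$. Partition this set into $C,A^0,A^1$, each of size at most $f$, with $i\in C$. Take the fault-free executions with all inputs 0 and all inputs 1. In round $T-2$, occupy $C$ in both and leave identical states there. In round $T-1$, occupy $A^0$ in the first execution and $A^1$ in the second, copying the messages that these agents send in the other execution. Then $i\in\mathcal R(T)$ has the same state in both, which violates safety.

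Now suppose that $\delta\ge3f$ and $\kappa\le2f$. There is a cut $C_0\cup C_1$, with disjoint parts of size at most $f$, and with sides $P$ and $Q$. Let $E^0$ and $E^1$ have all inputs 0 and all inputs 1. Let $E$ have input 0 on $P\cup C_0$ and input 1 on $Q\cup C_1$.

In round 0, occupy $C_1$ in $E^0$, and occupy $C_0$ in $E^1$ and $E$. Make the occupied agents send the messages prescribed for their inputs in $E$. Afterwards, alternate between the two parts in each execution. On leaving an agent, give it a fixed state. While occupying it, send the message that it would send if it were cured with that state.

The cut now broadcasts identically in all three executions, in every round. The agents of $P$ cannot distinguish $E$ from $E^0$, and those of $Q$ cannot distinguish $E$ from $E^1$. Agreement fails in $E$. ∎

## 5 Protocol 3 for the M3 Model

Under M3, cured agents may repeat what the adversary left in their memories.

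**Protocol 3.** Run Protocol 1 for the $2f$-total model.

**Theorem 5.1.** *Let the malicious agents follow the $f$-total and M3 model.*

1. *If $\mathcal G$ satisfies C1–C3 for the $2f$-total family, Protocol 3 reaches exact resilient consensus. This includes every undirected graph with $\kappa\ge4f+1$.*
2. *Let $\mathcal G$ be undirected. Suppose that, for every agent $u$, some cut $C_u$ of size at most $4f$ is disjoint from $\mathcal N_u^+$ and separates $u$ from more than $2f$ agents outside $C_u$. Then exact resilient consensus is impossible.*

*Proof.* For part 1, let $y_j(k)$ be the state broadcast by agent $j$. For $k\geq1$, it is the prescribed update of $y(k-1)$ unless $j\in\mathcal A(k-1)\cup\mathcal A(k)$. The broadcasts thus form an M1 execution with at most $2f$ attacked agents per round and with the same set $\mathcal A(0)$. The agents in $\mathcal R(k)$ have the same states as in that execution. Apply Theorems 3.1 and 3.2.

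For part 2, restrict the adversary as follows. Just before round $k$, it overwrites states in $\mathcal A(k-1)\cup\mathcal A(k)$, producing the vector $y(k)$. Otherwise it lets all agents follow the protocol. These are M3 executions. We repeat the backward induction in the necessity proof for C3, with $W=\emptyset$.

The function $\phi_{T-1}$ exists because $n>2f$, so any two executions share an agent of $\mathcal R(T)$.

To prove (6), suppose that $y(k)$ and $y'(k)$ differ only at $u$. Divide $C_u$ into four parts of size at most $f$. From round $k+1$ on, alternate between the first two parts in one execution and between the last two in the other, as in [8, Theorem 8]. Overwrite nothing before round $k+1$. The differences in that round lie in $\mathcal N_u^+$ and have not reached $C_u$. From round $k+2$ on, equalize $C_u$.

The agents beyond the cut have identical states in the two executions. One of them is outside $\mathcal A(T-1)\cup\mathcal A'(T-1)$, so the decisions agree. This proves (6).

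Undoing an overwrite, with the occupied sets unchanged, gives another permitted execution. The rest of the induction and the final contradiction therefore apply as before. ∎

## 6 Protocol 1A with Polynomial Cost

With somewhat more connectivity, the full-information exchange can be replaced by routing and voting. We spread each value over many agents and rounds. Redundancy over time has also been used against mobile link faults [10].

Let $\mathcal G$ be undirected and connected. Put $\ell=\lceil n/\kappa\rceil$ and $T=2\ell$. A *route* from $u$ to $v$ is a sequence $u=v_0,\dots,v_T=v$ with $v_k\in\mathcal N_{v_{k+1}}^+$. For each pair $u,v$, fix the weighted routes supplied by Lemma 6.1 below.

**Protocol 1A.**

1. *(Send)* In round 0, each agent broadcasts its value. In rounds $1,\dots,T-1$, it broadcasts one value for each route currently passing through it.
2. *(Collect)* The next agent on each route copies the corresponding value. In round 0, all routes from $u$ take the single value broadcast by $u$.
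3. *(Update)* At time $T$, agent $v$ takes, for each $u$, the value delivered from $u$ with total weight greater than $1/2$. It sets $x_v(T)$ to the $(f+1)$-st smallest of these $n$ values.

At other times, the values are updated by $\mu_i$ as in Protocol 1.

**Theorem 6.1.** *Let $\mathcal G$ be undirected with $\kappa>16f(1+\ln\lceil n/\kappa\rceil)$. Under the $f$-total and M1 model, Protocol 1A reaches exact resilient consensus in $2\lceil n/\kappa\rceil$ rounds. The number of values sent by regular agents in these rounds and the computation, including the construction of the routes, are polynomial in $n$. The same holds under M2 and M3 if $f$ is replaced by $2f$ in the condition and in the protocol.*

**Lemma 6.1.** *For all $u,v$, there are at most $Tn^2$ routes from $u$ to $v$, with nonnegative weights of sum one, such that for every agent $w$ and $0<k<T$, the routes with $v_k=w$ have total weight at most*

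$$
c_k=\frac{4}{\kappa\min\{k,T-k\}}.
$$

*They can be found in polynomial time.*

*Proof.* Routes are the paths from $(u,0)$ to $(v,T)$ in a layered graph on $\mathcal V\times\{0,\dots,T\}$. Give each vertex of an inner layer $k$ capacity $c_k$. By the max-flow min-cut theorem and flow decomposition, it is enough to show that sets $H_k\subseteq\mathcal V$ with $\sum_kc_k|H_k|<1$ cannot block all routes.

For $1\le k\le\ell$, put $h_k=\sum_{t\le k}|H_t|$. Then $h_k<\kappa k/4<n/2$. Let $D_0=\{u\}$ and $D_k=\operatorname{Out}(D_{k-1})\setminus H_k$. Induction using (1) gives

$$
|D_k|\ge\min\{n,\kappa k\}-h_k>0.
$$

Thus more than $n/2$ vertices of layer $\ell$ can be reached from $(u,0)$ while avoiding the sets $H_k$. By symmetry, more than $n/2$ of them can reach $(v,T)$. Some vertex does both. ∎

*Proof of Theorem 6.1.* A route from $u$ delivers $y_u(0)$ unless $v_k\in\mathcal A(k)$ for some $0<k<T$. For each pair $u,v$, the attacked routes have total weight at most

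$$
f\sum_{k=1}^{T-1}c_k\le\frac{8f}{\kappa}(1+\ln\ell)<\frac12.
$$

Every agent therefore learns $y(0)$ and selects the same value. This value lies in $\mathcal S$ because $n\ge2f+1$. Since $\delta\geq\kappa>2f$, property (4) handles the other times. The cost bound follows from Lemma 6.1.

For M3, use the reduction in the proof of Theorem 5.1. For M2, let the agents ignore their knowledge of being cured, which gives M3. ∎

## 7 Examples

Take seven cliques $V_1,\dots,V_7$, and join consecutive cliques completely. The even-numbered cliques have $q\ge1$ agents. The odd-numbered ones have $d\ge\max\{q,4f+1\}$ agents. Add $a\ge0$ *hubs*, each adjacent to every other agent. The resulting graph $\mathcal G(a,q)$ has $\delta\ge d$ and $\kappa=a+q$.

**Proposition 7.1.** *Under the $f$-total and M1 model, exact resilient consensus is possible on $\mathcal G(a,q)$ if and only if*

$$
a+q>3f/2\qquad\text{and}\qquad2a+q>2f.
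$$

*Proof.* By Theorem 3.2, it suffices to show that the second inequality is equivalent to C3.

Suppose that it holds. A hub $u$ has $\operatorname{Out}(\{u\})=\mathcal V$, so we can begin a succession with the hubs. If $a>f$, we are done. Otherwise, once $W$ contains all hubs, we have $|A_t\cup A'_t|\le2f-a<\kappa$ in (3). By (1), every remaining agent is $W$-public, and the succession can be completed.

Suppose instead that $q\le2(f-a)$, and let $W$ be the set of hubs. Any agent in $V_1,\dots,V_4$ is contained by blocking $W\cup V_6$. Any agent in $V_5,V_6,V_7$ is contained by blocking $W\cup V_2$. By Lemma 3.1, C3 fails. ∎

Each hub thus counts twice in the condition imposed by mobility. This family shows that the connectivity bounds are sharp.

- Both $\mathcal G(0,2f)$ and $\mathcal G(1,2f-1)$ have connectivity $2f$ and arbitrarily large minimum degree. Both tolerate $f$ static malicious agents by [14]. Only the second permits exact consensus under M1.
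- The graph $\mathcal G(\lceil f/2\rceil,2\lfloor f/2\rfloor+1)$ permits exact consensus under M1 at the smallest possible connectivity, $\lfloor3f/2\rfloor+1$.
- The graph $\mathcal G(0,4f)$ has connectivity $4f$ and satisfies part 2 of Theorem 5.1, with the cuts $V_6$ and $V_2$ used above. The bound $4f+1$ for M3 therefore cannot be lowered.

Finally, consider a cycle with $n\ge4$ and $f=1$. Every agent is $\emptyset$-containable by blocking its two neighbors. Exact consensus is thus impossible under M1, although the static conditions of [14] hold.

**Table 1.** Conditions for undirected graphs in the $f$-total model.

| Model | Sufficient for asymptotic consensus by MSR algorithms [22] | Exact consensus by general protocols |
|---|---|---|
| M1 | $\delta\ge n/2+2f+1$ | Possible iff $\delta\ge2f$, $\kappa>3f/2$, and C3. In particular, $\kappa\ge2f+1$ suffices. |
| M2 | $\delta\ge n/2+3f+1$, or $(4f+1,2f+1)$-robustness | Possible iff $\delta\ge3f$ and $\kappa\ge2f+1$. |
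| M3 | $\delta\ge n/2+4f+1$ | $\kappa\ge4f+1$ suffices, and $\kappa\ge4f$ does not. |

## 8 Conclusion

Broadcast communication allows exact agreement in bounded time against adversaries that may visit and overwrite every agent, even on networks whose degrees do not grow with their size. Under M1, the directed graphs that allow it are exactly those satisfying C1–C3. On undirected graphs with at most $f$ adversaries, we have also characterized M2 and found the optimal sufficient connectivity for M3.

We have not characterized M2 on directed graphs or M3 on all graphs. In these models, an attack constrains the adversary in the following round, so the ability to contain a broadcast can depend on the past. The complexity of testing C3 also remains open, as does the existence of a protocol of polynomial cost on every graph covered by Theorem 3.2.

## References

[1] P. Berman, J. A. Garay, and K. J. Perry, "Towards optimal distributed consensus," *Proc. FOCS*, 1989.

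[2] A. Bernshteyn and E. Lee, "Searching for an intruder on graphs and their subdivisions," *Electron. J. Combin.*, vol. 29, 2022.

[3] F. Bonnet, X. Défago, T. D. Nguyen, and M. Potop-Butucaru, "Tight bound on mobile Byzantine agreement," *Theor. Comput. Sci.*, vol. 609, 2016.

[4] S. Bonomi, A. Del Pozzo, M. Potop-Butucaru, and S. Tixeuil, "Approximate agreement under mobile Byzantine faults," *Theor. Comput. Sci.*, vol. 758, 2019. arXiv:1604.03871.

[5] H. Buhrman, J. A. Garay, and J.-H. Hoepman, "Optimal resiliency against mobile faults," *Proc. FTCS*, 1995.

[6] É. Coulouma, E. Godard, and J. Peters, "A characterization of oblivious message adversaries for which consensus is solvable," *Theor. Comput. Sci.*, vol. 584, 2015.

[7] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, vol. 33, 1986.

[8] C. Dowden, "Agreement protocols on an arbitrary network in the presence of a mobile adversary," arXiv:1706.06789, 2017.

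[9] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.

[10] O. Fischer and M. Parter, "Distributed CONGEST algorithms against mobile adversaries," arXiv:2305.14300, 2023.

[11] J. A. Garay, "Reaching (and maintaining) agreement in the presence of mobile faults," *Proc. WDAG*, 1994.

[12] J. Haslegrave, "An evasion game on a graph," *Discrete Math.*, vol. 314, 2014. arXiv:1701.06012.

[13] M. Hirt and U. Maurer, "Player simulation and general adversary structures in perfect multiparty computation," *J. Cryptology*, vol. 13, 2000.

[14] M. S. Khan, S. S. Naqvi, and N. H. Vaidya, "Exact Byzantine consensus on undirected graphs under local broadcast model," *Proc. PODC*, 2019. arXiv:1903.11677.

[15] M. S. Khan, L. Tseng, and N. H. Vaidya, "Exact Byzantine consensus on arbitrary directed graphs under local broadcast model," *Proc. OPODIS*, 2019. arXiv:1911.07298.

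[16] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[17] T. Nowak, U. Schmid, and K. Winkler, "Topological characterization of consensus under general message adversaries," *Proc. PODC*, 2019.

[18] R. Ostrovsky and M. Yung, "How to withstand mobile virus attacks," *Proc. PODC*, 1991.

[19] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," *J. ACM*, vol. 27, 1980.

[20] R. Reischuk, "A new solution for the Byzantine generals problem," *Inform. Control*, vol. 64, 1985.

[21] N. Santoro and P. Widmayer, "Time is not a healer," *Proc. STACS*, 1989.

[22] Y. Wang, H. Ishii, F. Bonnet, and X. Défago, "Resilient consensus against mobile malicious agents," arXiv:2006.11711, 2020. See also their "Resilient real-valued consensus in spite of mobile malicious agents on directed graphs," *IEEE Trans. Parallel Distrib. Syst.*, vol. 33, 2022.
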